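# Matches That Were Never Played: Exact Split Knockoffs for Bradley–Terry Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap+ construction of Model-X Split Knockoffs can only select pairs that were actually compared. We ask whether a tournament can be rewritten, without knowing the scores, as a tournament on other pairs whose outcomes are independent and follow the model exactly. For the Bradley–Terry model we determine how many such *virtual matches* can be made. The virtual tournament cannot carry more expected Kullback–Leibler divergence than the observed one in any direction. With any fixed slack this condition is also sufficient, up to an exponentially small chance of a declared failure.

Sufficiency holds on every connected schedule with $p$ items and diameter $\Delta$, under three assumptions: score gaps on played and requested pairs are bounded, each played pair meets at least $C\Delta\log p$ times, and each request is for at least $C\log p$ matches. The factor $\Delta$ cannot be removed. At equal scores, the condition is the Loewner order of two graph Laplacians. Under analogous assumptions, a second construction gives exactly independent test statistics that approach the Fisher information bound. Both yield finite-sample false discovery rate control at every score vector. The constructions are explicit, but we do not prove that they run in polynomial time.

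## 1 Introduction

A ranking comes with many claims that one item differs from another, and the false discovery rate (FDR) of Benjamini and Hochberg (1995) measures how reliable those claims are. Knockoffs control the FDR in finite samples for Gaussian linear models (Barber and Candès, 2015) and for known random designs (Candès et al., 2018). Split Knockoffs extend the first guarantee to linear transformations of the coefficients (Cao, Sun and Yao, 2024).

Cao, Lin, Sun and Yao (2025) treat random designs by attaching an auxiliary design $A$ to the transformed parameter $\gamma=D\beta$. For normal covariates, their auxiliary columns can have any variance $\alpha$ with $\alpha D^\top D\preceq\Sigma_X$. For pairwise comparisons, their bootstrap+ construction assigns each match to the pair that played it. A pair that never met gets a zero column and cannot be selected. Their college study accordingly tests 608 of the 2,346 pairs.

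This leaves a natural question. *Can pairs that never met be given an exact auxiliary design, and what replaces the condition $\alpha D^\top D\preceq\Sigma_X$?*

We work in the Bradley–Terry model, conditionally on the schedule. The schedule is a connected graph on $p$ items, and edge $e$ is played $n_e$ times. Fixing the last score at zero, the independent win counts and the parameters of interest are
$$
Y_e\sim\mathrm{Bin}\{n_e,\sigma(x_e\beta)\},\qquad \gamma=D\beta,\qquad \beta\in\mathbb R^{p-1}. \tag{1}
$$
Here $\sigma(u)=1/(1+e^{-u})$, and $x_e\beta$ is the score difference across $e$. The rows $D_1,\dots,D_m$ give the differences for $m$ distinct *target* pairs, played or not.

A virtual match is easy to make at some cost. Take one match from each edge of a path, and keep the result if all outcomes point the same way. It has the law of a match between the endpoints. This is a standard way of making new coins from old (Mossel and Peres, 2005), and Fotakis, Kalavasis and Tzamos (2022) give more elaborate exact samplers from comparisons. But the path rule wastes almost everything on long paths, and it spends each real match on a single target.

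Our approach splits the sufficient statistic, so that each real match serves many targets at once. For bounded score gaps and enough repetitions, it comes within a factor $1-\varepsilon$ of the best possible number of virtual matches (Theorem 3.2 and Corollary 3.3). On a bounded-degree expander, order $\log^2p$ repetitions per edge suffice. If one only needs independent test statistics, the answer is the normal condition with the Fisher information in place of $\Sigma_X$ (Theorem 3.4).

Existing inference for this model is largely asymptotic (Gao, Shen and Zhang, 2023; Liu, Fang and Lu, 2023). Exact conditional tests are available one pair at a time. Their dependent p-values can be corrected (Benjamini and Yekutieli, 2001; Fithian and Lei, 2022), but they do not supply the independent signs that knockoffs need. In the Gaussian model those signs come from adding noise (Li and Fithian, 2021), a form of data thinning (Dharamshi et al., 2025).

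The closest results on rates are those of Mu et al. (2021) and Farooq et al. (2024). They convert between experiments with finitely many parameter values, allow no failure, and find rates governed by Rényi-type divergences. In our problem, conversion without failure is impossible.

Section 2 describes the method, Section 3 states the guarantees, and Section 4 gives examples. Proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Auxiliary Tournaments

A **conversion** is a randomized function of $Y$, not depending on $\beta$, with output $(M,Z_1,\dots,Z_m)$. The *mask* $M$ specifies finitely supported weights $h_1,\dots,h_m$ on $\mathbb Z$ and may contain other information. We require that, for every $\beta$,
$$
\mathbb P_\beta(Z=z\mid M)\ \propto\ \prod_{j=1}^m h_j(z_j)e^{\gamma_jz_j}. \tag{2}
$$
When $h_j(z)=\binom{N_j}{z}$, the variable $Z_j$ counts the wins in $N_j$ **virtual matches**. A conversion may declare failure by returning $N_j=0$ for all $j$. Failure costs power but does not affect (2).

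For an unplayed pair $(a,b)$, some failure is unavoidable. If $N_j\ge1$ always held, then $\mathbb E_\beta(Z_j/N_j)=w_a/(w_a+w_b)$, where $w_i=e^{\beta_i}$. But every expectation under (1) is a polynomial in $w$ divided by a product of factors $w_{a'}+w_{b'}$ over played pairs. Unique factorization rules this out.

### 2.2 Construction by Splitting the Sufficient Statistic

Let $X$ have rows $x_e$, and fix a reference value $\beta^0$. Let $T$ be $X^\top Y$ minus its mean under $\beta^0$, and let $\mu$ be the mass function of $T$ under $\beta^0$. It lives on a translate of $\mathbb Z^{p-1}$.

Suppose that $\rho_j\ge0$ are finitely supported functions on translates of $\mathbb Z$, and that $\nu\ge0$ satisfies
$$
\sum_z\nu(t-D^\top z)\prod_j\rho_j(z_j)\le\mu(t) \tag{3}
$$
at every point of that lattice. On observing $T=t$, output $Z=z$ and $\widetilde T=t-D^\top z$ with probability $\nu(t-D^\top z)\prod_j\rho_j(z_j)/\mu(t)$. Declare failure with the remaining probability.

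Under $\beta=\beta^0+\theta$, the law of $T$ is proportional to $\mu(t)e^{\theta^\top t}$. Therefore
$$
\mathbb P_\beta(\widetilde T=\tilde t,\ Z=z)=\frac{\nu(\tilde t)e^{\theta^\top\tilde t}\prod_j\rho_j(z_j)e^{z_jD_j\theta}}{\sum_t\mu(t)e^{\theta^\top t}}. \tag{4}
$$
After shifting $Z$ to the integers, this is (2) with $M=\widetilde T$, however poor the reference value is. The identity $T=\widetilde T+D^\top Z$ plays the role of $X=\widetilde X^A+AD$ in Cao et al. (2025).

The difficulty is to make (3) nearly an equality at typical $t$ while keeping it true in the far tails. Normal approximation does not suffice, since its errors accumulate over $p$ coordinates. We instead extract a Gaussian component from each played pair and pad each target to a Gaussian, both with exponentially small error. An exponential tilt then compares the two sides of (3) at every $t$.

### 2.3 Computation of $W$-statistics

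Let $F_j$ be the distribution function of the normalized weights $h_j$. Draw $P_j$ uniformly from $[F_j(Z_j-1),F_j(Z_j)]$, independently over $j$, and put $U_j=\Phi^{-1}(P_j)$. For arbitrary real functions $w_j$, set
$$
W_j=\operatorname{sign}(U_j)\,w_j(M,|U_1|,\dots,|U_m|).
$$
For example, $W_j$ can be $U_j$ times an estimate of $\gamma_j$ computed from the mask. The Knockoff+ selector is $\widehat{\mathcal S}=\{j:W_j\ge T_q^+\}$, where $T_q^+$ is the smallest nonzero value $t$ among the $|W_j|$ with
$$
1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}.
$$
If there is no such value, nothing is selected.

Virtual matches can also be arranged as an auxiliary design. Give each match of pair $j$ the row $A=\pm e_j$ with a fair sign, and multiply its $\pm1$ outcome by that sign. The new response equals $1$ with probability $\sigma(A\gamma)$, and $\widetilde A=-A$ is a knockoff copy.

### 2.4 Connections with Bootstrap+

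Cao et al. (2025) state that bootstrap+ controls the FDR exactly. However, a pair with equal scores need not be null under the resampling distribution, and the guarantee fails for the hypotheses $\gamma_j=0$.

**Proposition 2.1.** *Let $\beta=0$, and let $n$ distinct pairs be compared once each. Run bootstrap+ with $2n$ resampled rows and the flip-sign statistic $W_j=|\mathbf A_j^\top\mathbf Y^r|-|\widetilde{\mathbf A}_j^\top\mathbf Y^r|$. For every $q\in(0,1)$, the FDR of Knockoff+ tends to one as $n\to\infty$.*

For played pairs, the remedy is to use each match once. Conversions extend exactness to unplayed pairs, at the price of assuming the logistic link.

## 3 FDR Control and Optimal Rates

**Proposition 3.1.** *For every conversion, every choice of $w_1,\dots,w_m$ and every $\beta$, the selector of Section 2.3 has FDR at most $q$ for the hypotheses $\gamma_j=0$.*

It remains to find how informative a conversion can be. The Kullback–Leibler divergence between single matches with logits $\eta$ and $\eta+u$ is
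$$
k_\eta(u)=\log\frac{1+e^{\eta+u}}{1+e^\eta}-\sigma(\eta)u .
$$
The divergence and the Fisher information of the schedule are
$$
\Lambda_\beta(\theta)=\sum_en_e\,k_{x_e\beta}(x_e\theta),\qquad \mathcal I_\beta=\sum_en_e\,\sigma'(x_e\beta)\,x_e^\top x_e .
$$
Define the convex set
$$
\mathcal R(\beta)=\Big\{N\in[0,\infty)^m:\ \sum_jN_j\,k_{D_j\beta}(D_j\theta)\le\Lambda_\beta(\theta)\ \text{ for all }\theta\Big\}.
$$
Write $\Delta$ for the diameter of the schedule and $n_{\min}=\min_en_e$. Call $\beta$ *$b$-bounded* if all $|x_e\beta|$ and $|D_j\beta|$ are at most $b$.

**Theorem 3.2 (virtual matches).**

1. *Every conversion into virtual matches satisfies $\mathbb E_\beta N\in\mathcal R(\beta)$ for every $\beta$.*
2. *For $b>0$ and $\varepsilon\in(0,1)$, there are $c,C>0$, depending only on $(b,\varepsilon)$, with the following property. Let $\beta^0$ be $b$-bounded, let $N\in(1-\varepsilon)\mathcal R(\beta^0)$ be an integer vector, and suppose that*
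$$
r:=\min\{n_{\min}/\Delta,\,N_1,\dots,N_m\}\ge C\log p .
$$
*Then some conversion gives $N_j$ virtual matches to every pair $j$ simultaneously, with probability at least $1-e^{-cr}$ whenever $\|\beta-\beta^0\|_\infty\le c$.*

A small share of the matches is enough to find $\beta^0$. We state the result for equal requests. Let $N^*(\beta)$ be the largest $a$ with $(a,\dots,a)\in\mathcal R(\beta)$.

**Corollary 3.3.** *Given $b$, $\varepsilon$, the schedule and the targets, there is a single conversion with the following property. If $\beta$ is $b$-bounded and $r:=\min\{n_{\min}/\Delta,N^*(\beta)\}\ge C\log p$, then*
$$
\mathbb P_\beta\big\{\min_jN_j\ge(1-\varepsilon)N^*(\beta)\big\}\ge1-e^{-cr},
$$
*where $c,C$ depend only on $(b,\varepsilon)$. No conversion has $\min_j\mathbb E_\beta N_j>N^*(\beta)$ at any $\beta$.*

Testing does not require binomial weights, and other weights can do better.

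**Theorem 3.4 (independent test statistics).**

1. *Every conversion satisfies $D^\top\operatorname{diag}\{\mathbb E_\beta\operatorname{Var}_\beta(Z_j\mid M)\}D\preceq\mathcal I_\beta$.*
2. *For $b>0$ and $\varepsilon\in(0,1)$, there are $\kappa,C>0$ and $c\in(0,\kappa/4]$, depending only on $(b,\varepsilon)$, with the following property. Let $\beta^0$ be $b$-bounded, and suppose that*
$$
D^\top\operatorname{diag}(s)D\preceq(1-\varepsilon)\mathcal I_{\beta^0},\qquad r:=\min\{n_{\min}/\Delta,s_1,\dots,s_m\}\ge C\log p .
$$
*Then some conversion returns the weights*
$$
h_j(z)=e^{-z^2/(2s_j)}\,\mathbf 1\{|z-s_jD_j\beta^0|\le\kappa s_j\},\qquad j=1,\dots,m,
$$
*with probability at least $1-e^{-cr}$ whenever $\|\beta-\beta^0\|_\infty\le c$.*

**Remark.** On success, and for such $\beta$, each $Z_j$ is a discretized $\mathcal N(s_j\gamma_j,s_j)$ variable truncated at least $\kappa\sqrt{s_j}/2$ standard deviations from its center. If $s_j\to\infty$, its variance is asymptotic to $s_j$, which matches part 1. If also $\sqrt{s_j}\gamma_j\to a$, then $U_j$ converges in law to $\mathcal N(a,1)$.

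## 4 Examples

The set $\mathcal R(\beta)$ is defined by infinitely many nonlinear inequalities. At equal scores they collapse to one matrix inequality. Let $L_G=\sum_en_ex_e^\top x_e$ be the reduced Laplacian of the schedule.

**Proposition 4.1.** *We have $\mathcal R(0)=\{N\ge0:D^\top\operatorname{diag}(N)D\preceq L_G\}$. For $b$-bounded $\beta$,*
$$
e^{-2b}\mathcal R(0)\subseteq\mathcal R(\beta)\subseteq e^{2b}\mathcal R(0).
$$

**Example: One Pair.** For a single target, $N^*(0)=1/(D_1L_G^{-1}D_1^\top)$. This is the effective conductance between the two items when every match is a unit resistor. Resistance is known to govern estimation error (Hendrickx, Olshevsky and Saligrama, 2019). Here, under the assumptions of Corollary 3.3, its reciprocal counts exact head-to-head matches.

**Example: Expanders.** Take a bounded-degree expander with $n\ge C\log^2p$ matches per edge and $b$-bounded scores. Take order $p$ disjoint target pairs, each at distance at least $d\asymp\log p$. Proposition 4.1 gives $N^*(\beta)\asymp n$, so every target receives order $n$ virtual matches.

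Dividing the real matches among the targets in advance is much worse. A target allotted $n'$ matches gets $O(n'/d^2)$ virtual ones in expectation. To see this, evaluate Theorem 3.4(1) at the vector of distances from one endpoint. The average over targets is then $O(n/\log^2p)$.

**Example: Unequal Scores.** Take a path of two edges, each with $n$ matches and score gap $\eta>0$, and target its endpoints. The Fisher information equals that of $n\sigma'(\eta)/\{2\sigma'(2\eta)\}$ direct matches, which is about $ne^\eta/2$ for large $\eta$. But sending the top item's coordinate of $\theta$ to $-\infty$ gives $N^*\sigma(2\eta)\le n\sigma(\eta)$, so $N^*\le n$. Thus the limits in Theorems 3.2 and 3.4 can differ by an arbitrarily large factor.

Finally, the assumption on $n_{\min}$ is necessary up to its logarithmic factor.

**Proposition 4.2.** *Join two items by $K\ge2$ internally disjoint paths of length $\Delta\ge2$, with $n$ matches per edge. For this pair $N^*(0)=Kn/\Delta$, but every conversion into virtual matches has*
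$$
\mathbb E_0N\le10\,e^{-\Delta/(4n)}N^*(0).
$$

## 5 Conclusion

With bounded score gaps and enough repetitions, a Bradley–Terry tournament can be exchanged exactly for a tournament on other pairs, at a rate set by Kullback–Leibler divergence. This gives finite-sample knockoff inference for pairs that never met.

Two limitations remain. The splitting rule evaluates high-dimensional sums such as $\mu(t)$, and we have no efficient sampler for large $p$. The rate guarantees also do not cover schedules with only a few matches per pair, such as the college data.

## Supplementary Material

### A. Validity, Upper Bounds and Examples

**Proof of Proposition 2.1.** Each resampled row falls in the real column of a given played pair with probability $1/(2n)$, always with the same response. It falls in that pair's knockoff column with each response $\pm1$ with probability $1/(4n)$. Hence $W_j$ converges in law to $W=K_0-|K_+-K_-|$, for independent Poisson variables with means $1,\frac12,\frac12$. For integers $k\ge1$,
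$$
\mathbb P(W=k)\ge e^{-2}/k!,\qquad \mathbb P(W\le-k)\le2\,\mathbb P(K_+\ge k)\le2^{1-k}/k!.
$$
Fix $k$ with $e^22^{1-k}<q$. Changing one row changes at most two statistics. By the Efron–Stein inequality, the number of $W_j$ in any fixed set therefore has variance $O(n)$. So $k$ is an admissible threshold with probability tending to one. Every selection is false. ∎

**Proof of Proposition 3.1.** Given $M$, the $U_j$ are independent and the null ones are standard normal. Thus the signs of the nonzero null $W_j$ are independent fair coins, given all $|W_j|$ and the non-null signs. This property implies that Knockoff+ has FDR at most $q$ (Barber and Candès, 2015, Theorems 2 and 3). ∎

**Proof of Theorems 3.2(1) and 3.4(1).** We use a change of measure in the manner of Lai and Robbins (1985). By data processing and the chain rule,
$$
\Lambda_\beta(\theta)\ge\sum_j\mathbb E_\beta\,\mathrm{KL}\big\{\mathcal L_\beta(Z_j\mid M)\,\big\|\,\mathcal L_{\beta+\theta}(Z_j\mid M)\big\}.
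$$
For virtual matches, the $j$th divergence is $N_jk_{\gamma_j}(D_j\theta)$. For general weights, replace $\theta$ by $t\theta$, divide by $t^2/2$, and apply Fatou's lemma as $t\to0$. ∎

The next lemma uses Schoenberg's (1938) representation of functions of negative type.

**Lemma A.1.** *Let $s_j,v_e\ge0$. If $\sum_js_j(D_j\theta)^2\le\sum_ev_e(x_e\theta)^2$ for all $\theta$, then the same holds with each square replaced by $\log\cosh$.*

*Proof.* The hypothesis involves only differences of scores, and it extends to complex scores with squared moduli. Apply it to the scores $e^{it\theta_a}$, using $|e^{it\theta_a}-e^{it\theta_b}|^2=2\{1-\cos t(\theta_a-\theta_b)\}$. Then integrate over $t$, using
$$
\log\cosh u=\int_0^\infty\frac{1-\cos tu}{t\sinh(\pi t/2)}\,dt .\qquad∎
$$

**Proof of Proposition 4.1.** Since $k_0(u)=\log\cosh(u/2)$, Lemma A.1 gives one inclusion for $\mathcal R(0)$. Letting $\theta\to0$ gives the other. Next, $k_\eta(u)=\int_0^u(u-t)\sigma'(\eta+t)\,dt$, and $\log\sigma'$ is 1-Lipschitz. Hence
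$$
e^{-|\eta-\eta'|}k_{\eta'}\le k_\eta\le e^{|\eta-\eta'|}k_{\eta'}, \tag{5}
$$
which gives the remaining inclusions. ∎

**Proof of Proposition 4.2.** The effective conductance is $Kn/\Delta$. Put $V=Z-N/2$. Let $J$ list the win totals of the interior items, and let $J_1$ be the win total of the first endpoint.

When both endpoints have score zero, $\mathbb E_\beta V=0$ for all interior scores. Completeness of $J$ gives $\mathbb E_0(V\mid J)=0$. Differentiating $\mathbb E_\beta\{Z-N\sigma(\gamma)\}=0$ in the first endpoint's score gives $\mathbb E_0(VJ_1)=\mathbb E_0N/4=\mathbb E_0V^2$. By Cauchy–Schwarz, for every function $g$,
$$
\mathbb E_0N\le4\,\mathbb E_0\{J_1-g(J)\}^2 .
$$

On one path, let $y_i$ be the wins on edge $i$ of the item nearer the first endpoint, and let $\bar y$ be their mean. Then $J$ determines $y_1-\bar y$. Estimate $y_1$ by rounding $y_1-\bar y+n/2$ to the nearest integer, leaving half-integers unchanged.

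With $\xi=\bar y-n/2$, the error is symmetric and has size at most $2|\xi|\mathbf 1\{|\xi|\ge1/2\}$. We have $\mathbb E\xi^4\le3\{n/(4\Delta)\}^2$, and Hoeffding's inequality gives $\mathbb P(|\xi|\ge1/2)\le2e^{-\Delta/(2n)}$. So the mean squared error is at most $\sqrt6\,(n/\Delta)e^{-\Delta/(4n)}$. Add over the $K$ independent paths and use $4\sqrt6<10$. ∎

### B. Gaussian Components of Binomial Counts

From now on, $\delta=\varepsilon/12$, the constant $\kappa>0$ is sufficiently small in terms of $(b,\varepsilon)$, and $\tau=\kappa^3$. The constants $c,C$ depend only on $(b,\varepsilon,\kappa)$ and may change between lines. Constants inside $O(\kappa)$ depend only on $b$. We write $\phi_V$ for the $\mathcal N(0,V)$ density, and $\bar u$ for $u$ clipped to $[-\kappa,\kappa]$.

The first lemma is the smoothing argument used for lattice Gaussians (Gentry, Peikert and Vaikuntanathan, 2008; Peikert, 2010).

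**Lemma B.1.** *Let $V$ be a $k\times k$ positive definite matrix with $(V^{-1})_{ii}\le1/v$ for all $i$, where $v\ge1$. The sum of $\phi_V$ over any translate of $\mathbb Z^k$ lies between $(1-e^{-v})^k$ and $(1+e^{-v})^k$. For a row vector $g$, the points $z$ with $|gz|>t$ contribute at most $2(1+e^{-v})^k\exp\{-t^2/(2gVg^\top)\}$.*

*Proof.* For $k=1$, Poisson summation bounds the error by $2\sum_{i\ge1}e^{-2\pi^2vi^2}\le e^{-v}$. In general, factor $\phi_V$ into successive conditional densities. Their variances are at least $1/(V^{-1})_{ii}\ge v$, so we may sum out the coordinates in reverse order. An exponential tilt only shifts the center, so Chernoff's bound gives the last claim. ∎

Consider a binomial count with $n$ trials and logit $|\eta|\le b$. Let $f$ be the mass function of the centered count, defined on $\mathbb Z-n\sigma(\eta)$. Its log moment generating function is $\ell=nk_\eta$, and $|\ell'|\le n$. Put $v=\ell''(0)\le n/4$ and $v^\pm=(1\pm\delta)v$. From $ve^{-|u|}\le\ell''(u)\le ve^{|u|}$ and convexity,
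$$
\begin{aligned}
&\ell(u)=\{1+O(\kappa)\}vu^2/2,\quad \ell'(u)=\{1+O(\kappa)\}vu &&(|u|\le2\kappa),\\
&\tau n(1+|u|)=O(\kappa)\,\ell(u),\quad \tau n=O(\kappa)\,|\ell'(u)| &&(|u|\ge\kappa).
\end{aligned}\tag{6}
$$
Let $\ell^*$ be the Legendre transform of $\ell$. On the support of $f$ we have the standard bounds
$$
(n+1)^{-1}e^{-\ell^*(y)}\le f(y)\le e^{-2y^2/n},\qquad \ell^*(y)\le y^2/v. \tag{7}
$$

**Lemma B.2.** *For $n\ge C$ there are nonnegative functions $\nu^\pm$ on $\mathbb Z\cap[-\tau n,\tau n]$ with the following properties. At lattice points $|y|\le\kappa n$,*
$$
(\nu^-*\phi_{v^-})(y)\le(1+e^{-cn})f(y),\qquad(\nu^+*f)(y)\le(1+e^{-cn})\phi_{v^+}(y). \tag{8}
$$
*For $|u|\le\tau$,*
$$
\sum_a\nu^\pm(a)e^{ua}=\{1+O(e^{-cn})\}\exp\big[\pm\{v^\pm u^2/2-\ell(u)\}\big]. \tag{9}
$$

*Proof.* Put $\psi(z)=\pm\{v^\pm z^2/2-\ell(z)\}/n$. It is analytic near zero, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\alpha:=\delta\sigma'(\eta)$. Choose $\varrho\in(0,1)$, depending only on $(b,\delta)$, so that $|\psi''-\alpha|\le\alpha/2$ when $|\operatorname{Re}z|,|\operatorname{Im}z|\le\varrho$. On that square,
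$$
\operatorname{Re}\psi(\xi+iu)\le\psi(\xi)-\alpha u^2/4,\qquad0\le\psi(\xi)\le3\alpha\xi^2/4 .
$$
The constants $c_1,c_2>0$ below do not depend on $\kappa$.

*An almost positive inverse.* Define the real function
$$
\nu_0(a)=\frac1{2\pi}\int_{-\varrho}^{\varrho}e^{n\psi(iu)-iua}\,du,\qquad a\in\mathbb Z .
$$
Move the segment to $\operatorname{Re}z=\xi$, where $|\xi|\le\varrho/2$ and $\xi a\ge0$. The horizontal sides contribute at most $e^{-n\alpha\varrho^2/16}$.

If $|a|\le\alpha\varrho n/4$, choose $\xi$ with $n\psi'(\xi)=a$, and let $\nu_1(a)$ be the integral over the moved segment. It is real. Laplace's method, with the Gaussian bound above and the boundedness of $\psi'''$, gives
$$
\nu_1(a)=\{1+o(1)\}\,\frac{e^{n\psi(\xi)-\xi a}}{\sqrt{2\pi n\psi''(\xi)}}
$$
uniformly in $a$ and $\eta$. Since $\xi$ minimizes the exponent, for large $n$ we have
$$
0<\nu_1(a)\le e^{-a^2/(3\alpha n)}\le e^{-2a^2/n}.
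$$
For larger $|a|$, put $\nu_1(a)=0$. There the choice $|\xi|=\varrho/6$ bounds the moved integral by $e^{-n\alpha\varrho^2/48}$. Thus $\|\nu_0-\nu_1\|_\infty\le e^{-c_1n}$.

*The convolution.* Let $(f_0,f_1)$ be $(\phi_{v^-},f)$ for the minus sign and $(f,\phi_{v^+})$ for the plus sign, restricted to $\mathbb Z-n\sigma(\eta)$. By Poisson summation, the lattice Fourier transform of $\phi_{v^\pm}$ on $[-\pi,\pi]$ is $e^{-v^\pm u^2/2}$ up to an exponentially small error.

It follows that $e^{n\psi(iu)}\widehat f_0(u)-\widehat f_1(u)$ is exponentially small for $|u|\le\varrho$. Also $\widehat f_1(u)$ is exponentially small for $\varrho\le|u|\le\pi$. Fourier inversion gives
$$
\|\nu_1*f_0-f_1\|_\infty\le e^{-c_2n}. \tag{10}
$$
For small $\kappa$, (7) and the formula for $\phi_{v^+}$ give $f_1(y)\ge e^{-c_2n/2}$ on $|y|\le\kappa n$. So (8) holds for $\nu_1$, and hence for its restriction $\nu^\pm$ to $[-\tau n,\tau n]$.

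*The generating function.* For $|u|\le\tau$, multiply the difference in (10) by $e^{uy}$ and sum over $|y|\le3n$. The result is exponentially small when $\tau\le c_2/6$. Terms with $|y|>3n$ involve only Gaussian tails and are also exponentially small. With Lemma B.1, this proves (9) for $\nu_1$. Restriction removes at most $\sum_{|a|>\tau n}e^{-a^2/n}\le e^{-cn}$, while $e^{n\psi(u)}\ge1$. ∎

Define
$$
\lambda^\pm(u)=\begin{cases}v^\pm u^2/2,&|u|\le\kappa,\\(1\pm3\delta)\ell(u),&|u|>\kappa.\end{cases}
$$
Whenever $|u-u'|\le\tau$, we have
$$
\begin{aligned}
\lambda^-(u)-\tfrac12v^-(u^2-u'^2)&\ge(1-4\delta)\ell(u'),\\
\lambda^+(u)-\tfrac12v^+(u^2-u'^2)&\le(1+4\delta)\ell(u').
\end{aligned}\tag{11}
$$
Indeed, for $|u|\le\kappa$ the left sides equal $v^\pm u'^2/2$, and the first line of (6) applies. For $|u|>\kappa$, the second line shows that both $v^\pm(u^2-u'^2)$ and $\ell(u)-\ell(u')$ are $O(\kappa)\ell(u)$.

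The next lemma bounds a played pair from below under every tilt. Put
$$
\omega(y\mid a)=\phi_{v^-}(y-a)\mathbf 1\{|y|\le\kappa n\}+e^{-\tau n}f(y),\qquad g(u)=(1-\delta)\{\ell'(u)-\ell'(\bar u)+v\bar u\}.
$$
The function $g$ is continuous, and (6) gives $g(u)=\{1-\delta+O(\kappa)\}\ell'(u)$.

**Lemma B.3.** *Let $n\ge C$. At every lattice point $y$,*
$$
\sum_a\nu^-(a)\,\omega(y\mid a)\le(1+e^{-cn})f(y). \tag{12}
$$
*For every real $u$, if $|a|\le\tau n$ and $|y-a-g(u)|\le\tau n$, then*
$$
\omega(y\mid a)\,e^{u(y-a)}\ge e^{\lambda^-(u)}\phi_{v^-}\{y-a-g(u)\}. \tag{13}
$$

*Proof.* Inequality (12) follows from (8) and $\sum_a\nu^-(a)\le2$. If $|u|\le\kappa$, then $g(u)=v^-u$ and $|y|\le\kappa n$, so (13) follows by completing the square.

If $|u|>\kappa$, then (6) gives $y=t\ell'(u)$ with $t\in[1-2\delta,1]$. In particular, $y$ lies in the support of $f$. Convexity of $\ell^*$ and $\ell^*(0)=0$ give $uy-\ell^*(y)\ge t\ell(u)$. By (7) and (6), the logarithm of the left side of (13) is at least
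$$
(1-2\delta)\ell(u)-\log(n+1)-\tau n(1+|u|)\ge(1-3\delta)\ell(u).
$$
Finally, $\phi_{v^-}\le1$. ∎

### C. The Pointwise Inequality

Fix a $b$-bounded $\beta^0$, and write $\Lambda=\Lambda_{\beta^0}$ and $\mathcal I=\mathcal I_{\beta^0}$. A subscript $e$ marks the objects of Section B for edge $e$, so that $\Lambda(\theta)=\sum_e\ell_e(x_e\theta)$.

Assume $C\log p\le r\le n_{\min}/\Delta$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a factor $1+O(e^{-cr})$. A product of $O(p^2)$ such factors has the same form.

**Proposition C.1.** *Suppose each target has a finitely supported weight $\rho_j\ge0$ on a translate of $\mathbb Z$, a number $s_j\ge cr$, and functions $\lambda_j,\ell_j$. Put $S=\operatorname{diag}(s)$, and assume:*

- *(a) For each real $u$, there is a measure $\chi$ of mass $\lesssim e^{\lambda_j(u)}$ with $\rho_j(z)e^{uz}\le\int\phi_{s_j}(z-a)\,\chi(da)$ for all $z$.*
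- *(b) If $|u-u'|\le\tau$, then $\lambda_j(u)-s_j(u^2-u'^2)/2\le(1+4\delta)\ell_j(u')$.*
- *(c) If $|u|\le\tau$, then $\sum_z\rho_j(z)e^{uz}\gtrsim e^{s_ju^2/2}$.*
- *(d) For all $\theta$, $\sum_j\ell_j(D_j\theta)\le(1-8\delta)\Lambda(\theta)$. Also $D^\top SD\preceq(1-2\delta)\mathcal I$.*

*Then some $\nu\ge0$ satisfies (3), and the splitting rule succeeds with probability $\gtrsim1$ whenever $\|\beta-\beta^0\|_\infty\le\tau/4$.*

*Proof.* Put $L_0=(1-\delta)\mathcal I=\sum_ev_e^-x_e^\top x_e$ and $L=L_0-D^\top SD$. By (d), $L\succeq\delta\mathcal I\succeq\delta D^\top SD$. For $w\in\mathbb R^{p-1}$, define
$$
\varphi(w)=\phi_L(w)\mathbf 1\{\|L^{-1}w\|_\infty\le\tau/2\},\qquad Q(w)=\sum_z\varphi(w-D^\top z)\prod_j\rho_j(z_j).
$$

**Step 1: an upper bound under every tilt.** Fix any $\theta$. Let $\theta_1$ be its projection onto the cube $[-\tau/2,\tau/2]^{p-1}$ in the inner product defined by $L$, and put $\theta_2=\theta-\theta_1$. On the support of $\varphi$, the projection inequality gives $\theta_2^\top(w-L\theta_1)\le0$. Completing the square,
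$$
\varphi(w)e^{\theta^\top w}\le\phi_L(w-L\theta_1)\exp\{\tfrac12(\theta^\top L\theta-\theta_2^\top L\theta_2)\}. \tag{14}
$$

For any $w'$ and $a$, Gaussian conditioning gives
$$
\phi_L(w'-D^\top z)\,\phi_S(z-a)=\phi_{L_0}(w'-D^\top a)\,\phi_V(z-a'),
$$
where $a'$ does not depend on $z$ and $V^{-1}=S^{-1}+DL^{-1}D^\top$. Here $(V^{-1})_{jj}\le2/(\delta s_j)$. By Lemma B.1, the sum of this expression over $z$ is $\lesssim\phi_{L_0}(0)$. Together with (a) and (14), this yields
$$
Q(w)e^{\theta^\top w}\lesssim\phi_{L_0}(0)\exp\Big\{\sum_j\lambda_j(D_j\theta)+\tfrac12(\theta^\top L\theta-\theta_2^\top L\theta_2)\Big\}.
$$

All $|x_e\theta_1|$ and $|D_j\theta_1|$ are at most $\tau$. Expand $L=L_0-D^\top SD$, and apply (b) and the first line of (11). The exponent is at most
$$
\sum_e\lambda_e^-(x_e\theta)+(1+4\delta)\sum_j\ell_j(D_j\theta_2)-(1-4\delta)\Lambda(\theta_2).
$$
By (d), the last two terms have a nonpositive sum. So, uniformly in $w$ and $\theta$,
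$$
Q(w)e^{\theta^\top w}\lesssim\phi_{L_0}(0)\exp\sum_e\lambda_e^-(x_e\theta). \tag{15}
$$

**Step 2: choosing the tilt.** Suppose $Q(w)>0$. By (15), the function $\theta^\top w-(1-3\delta)\Lambda(\theta)$ is bounded above. Put
$$
\Psi(\theta)=\sum_e\int_0^{x_e\theta}g_e(u)\,du\ \ge\ (1-2\delta)\Lambda(\theta).
$$
Since the schedule is connected, $\Lambda(\theta)\to\infty$ as $\|\theta\|\to\infty$. Hence $\theta^\top w-\Psi(\theta)$ has a maximizer. At that maximizer,
$$
w=\sum_eg_e(x_e\theta)\,x_e^\top. \tag{16}
$$

**Step 3: a matching lower bound.** Fix a lattice point $t$ and integers $|a_e|\le\tau n_e$. Put $w=t-X^\top a$, suppose $Q(w)>0$, and take $\theta$ from (16). For centered counts $y$ with $X^\top y=t$, the residuals $\zeta_e=y_e-a_e-g_e(x_e\theta)$ satisfy $X^\top\zeta=0$. By (13),
$$
e^{\theta^\top w}\sum_{X^\top y=t}\prod_e\omega_e(y_e\mid a_e)\ \ge\ e^{\sum_e\lambda_e^-(x_e\theta)}\sum_{X^\top y=t}\prod_e\phi_{v_e^-}(\zeta_e)\mathbf 1\{|\zeta_e|\le\tau n_e\}. \tag{17}
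$$

Choose a breadth-first spanning tree, and let a prime denote the coordinates outside it. The linear map $y\mapsto(X^\top y,y')$ is a bijection of the integer lattice. Thus $\zeta'$ ranges over a full lattice translate, and
$$
\prod_e\phi_{v_e^-}(\zeta_e)=\phi_{L_0}(0)\,\phi_{V'}(\zeta'),
$$
where $V'$ is the Gaussian conditional covariance of $\zeta'$ given $X^\top\zeta=0$.

A diagonal entry of $V'^{-1}$ is the sum of $1/v_e^-$ around a fundamental cycle. That cycle has at most $2\Delta+1$ edges, so the entry is $O(1/r)$. Each $\zeta_e$ is linear in $\zeta'$, with conditional variance at most $v_e^-$. Lemma B.1 and a union bound over edges show that the last sum in (17) is $\gtrsim\phi_{L_0}(0)$. If the schedule is a tree, that sum equals $\phi_{L_0}(0)$.

Comparing with (15) gives
$$
Q(t-X^\top a)\lesssim\sum_{X^\top y=t}\prod_e\omega_e(y_e\mid a_e),
$$
which is trivial when the left side is zero. Multiply by $\prod_e\nu_e^-(a_e)$ and sum over $a$. By (12), the right side becomes $\lesssim\mu(t)$. Therefore (3) holds with
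$$
\nu(\tilde t)=(1-e^{-cr})\sum_a\varphi(\tilde t-X^\top a)\prod_e\nu_e^-(a_e),
$$
for a sufficiently small $c$.

**Step 4: the success probability.** Let $\theta=\beta-\beta^0$ satisfy $\|\theta\|_\infty\le\tau/4$. The entry $(\mathcal I^{-1})_{ii}$ is an effective resistance, so it is at most $\Delta/\min_ev_e$. Thus $(L^{-1})_{ii}=O(1/r)$. Lemma B.1, applied with the rows of $L^{-1}$, shows that $\sum_w\varphi(w)e^{\theta^\top w}\gtrsim e^{\theta^\top L\theta/2}$ on every lattice translate.

Now sum (4), whose denominator is $e^{\Lambda(\theta)}$. By (9) and (c), the success probability is
$$
\gtrsim e^{-\Lambda(\theta)}\cdot e^{\Lambda(\theta)-\theta^\top L_0\theta/2}\cdot e^{\theta^\top L\theta/2}\cdot e^{\theta^\top D^\top SD\theta/2}=1.\qquad∎
$$

### D. Attaining the Rates

**Proof of Theorem 3.2(2).** Apply Section B to target $j$, with $N_j$ trials and logit $D_j\beta^0$. Take $\rho_j=\nu_j^+*f_j$, $s_j=v_j^+$, $\lambda_j=\lambda_j^+$ and $\ell_j=N_jk_{D_j\beta^0}$.

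Condition (b) is (11), and (c) follows from (9). The first part of (d) follows from the hypothesis. Letting $\theta\to0$ in it gives $D^\top SD\preceq(1+\delta)(1-8\delta)\mathcal I$, which implies the second part.

For (a), drop the subscript and write $n=N_j$. Any nonnegative lattice function $F$ is bounded by $\phi_s*\chi$, with $\chi=\sqrt{2\pi s}\sum_zF(z)\delta_z$. If $|u|>\kappa$, apply this to $F(z)=\rho(z)e^{uz}$. By (6), the mass of $\chi$ is at most
$$
2\sqrt{2\pi s}\,e^{\tau n|u|+\ell(u)}\le e^{(1+3\delta)\ell(u)}.
$$
If $|u|\le\kappa$, then on $|z|\le\kappa n$ inequality (8) gives
$$
\rho(z)e^{uz}\le(1+e^{-cn})e^{su^2/2}\phi_s(z-su).
$$
On $|z|>\kappa n$, inequality (7) gives
$$
\rho(z)e^{uz}\le2\exp\{-2(|z|-\tau n)^2/n+\kappa|z|\}\le2e^{-z^2/(2n)}.
$$
This part needs additional mass at most $e^{-cn}$. So (a) holds, and Proposition C.1 applies.

After a successful split with output $z$, independently draw $a_j$ with probability $\nu_j^+(a_j)f_j(z_j-a_j)/\rho_j(z_j)$, and add these numbers to the mask. By (4), the variables $z_j-a_j$ are conditionally independent, with laws proportional to $f_j(y)e^{yD_j\theta}$. Undoing the centering gives independent $\mathrm{Bin}\{N_j,\sigma(\gamma_j)\}$ counts. ∎

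**Proof of Theorem 3.4(2).** Take $\rho_j(z)=\phi_{s_j}(z)\mathbf 1\{|z|\le\kappa s_j\}$ on $\mathbb Z-s_jD_j\beta^0$. Take $\lambda_j=\ell_j=s_jH$, where $H(u)=\bar u^2/2+\kappa|u-\bar u|$ is the Huber function.

Condition (a) holds because $\rho_j(z)e^{uz}\le e^{s_jH(u)}\phi_{s_j}(z-s_j\bar u)$. Condition (c) follows from Lemma B.1. Condition (b) follows as in (11). Specifically, $H(u')=\{1+O(\kappa)\}u'^2/2$ for $|u'|\le\kappa+\tau$, and $\tau(1+|u|)=O(\kappa)H(u)$ for $|u|>\kappa$.

For (d), put $H_1(u)=\kappa\log\cosh(u/\sqrt\kappa)$. For $u\ge0$,
$$
(1-\kappa)\min(u,\kappa)\le H_1'(u)\le\min(u,\sqrt\kappa),\qquad|\ell_e'(\pm u)|\ge v_e(1-e^{-u}).
$$
For small $\kappa$, integration gives $H\le(1+\delta)H_1$ and $v_eH_1\le(1+\delta)\ell_e$. By Lemma A.1,
$$
\sum_js_jH(D_j\theta)\le(1+\delta)^2(1-\varepsilon)\Lambda(\theta)\le(1-8\delta)\Lambda(\theta).
$$
The matrix inequality in (d) follows from the hypothesis. Apply Proposition C.1 and add $s_jD_j\beta^0$ to the $j$th output. By (4), the result has the stated weights. ∎

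**Proof of Corollary 3.3.** The upper bound follows from Theorem 3.2(1).

For the construction, reserve $\lfloor\varepsilon n_e/8\rfloor$ matches on each edge. Estimate $x_e\beta$ by their empirical logit, clipped to $[-b-1,b+1]$. This is a Lipschitz function of the empirical frequency, with a quadratic Taylor remainder at the true probability. It therefore has bias $O(1/n_{\min})$ and sub-Gaussian variance proxy $O(1/n_{\min})$.

Add these independent estimates along shortest paths to item $p$, obtaining $\beta^0$. For each fixed $c_0>0$ and sufficiently large $C$,
$$
\mathbb P_\beta(\|\beta^0-\beta\|_\infty>c_0)\le2p\,e^{-cn_{\min}/\Delta}.
$$
Outside this event, and for small $c_0$, the vector $\beta^0$ is $(b+1)$-bounded. By (5), $|\log\{N^*(\beta^0)/N^*(\beta)\}|\le4c_0$.

Request $N_j=\lceil(1-\varepsilon/2)N^*(\beta^0)\rceil$ for every $j$. For small $c_0$, this is at least $(1-\varepsilon)N^*(\beta)$. For large $C$, the request lies in $(1-\varepsilon/4)$ times the region of the remaining matches at $\beta^0$.

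Apply Theorem 3.2(2) to those matches, and declare failure if the pilot is undefined or the theorem's hypotheses do not hold. Include the reserved outcomes in the mask. They are independent of the remaining matches, so (2) holds for every $\beta$. ∎

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Cao, Y., Lin, H., Sun, X. and Yao, Y. (2025). Gold after randomized sand: Model-X Split Knockoffs for controlled transformation selection. arXiv:2507.01732.

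Cao, Y., Sun, X. and Yao, Y. (2024). Controlling the false discovery rate in transformational sparsity: Split Knockoffs. *J. R. Stat. Soc. B* 86.

Dharamshi, A., Neufeld, A., Motwani, K., Gao, L. L., Witten, D. and Bien, J. (2025). Generalized data thinning using sufficient statistics. *J. Amer. Statist. Assoc.* 120.

Farooq, M. U., Fritz, T., Haapasalo, E. and Tomamichel, M. (2024). Matrix majorization in large samples. *IEEE Trans. Inform. Theory* 70.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50.

Fotakis, D., Kalavasis, A. and Tzamos, C. (2022). Perfect sampling from pairwise comparisons. *NeurIPS*.

Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12.

Gentry, C., Peikert, C. and Vaikuntanathan, V. (2008). Trapdoors for hard lattices and new cryptographic constructions. *STOC*.

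Hendrickx, J., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. *ICML*.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.

Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Liu, Y., Fang, E. X. and Lu, J. (2023). Lagrangian inference for ranking problems. *Oper. Res.* 71.

Mossel, E. and Peres, Y. (2005). New coins from old: computing with unknown bias. *Combinatorica* 25.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89.

Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. *CRYPTO*.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44.
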